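# THE NUMBER OF ADDITIONAL OBSERVATIONS THAT MAKE A SMOOTH SPARSE CONTINGENCY TABLE AS INFORMATIVE AS UNGROUPED DATA

Claude

*Autonomous unpublished manuscript*

A $d$-dimensional ordinal table with $K=k^d$ cells is formed by grouping $N+m$ observations from a density on the unit cube. The density is bounded away from zero and has Hölder smoothness $s>2$. We determine how large $m$ must be for the table to be asymptotically at least as informative, in Le Cam's sense, as $N$ ungrouped observations. Put $\rho=(NK^{-2s/d})^{1/(s-2)}$. Whatever the cut points, it is necessary that $\rho\to0$. When $K=O(N^{d(d+4)/(8s+4d)})$, it is also necessary that $m/(N\rho+K\rho^{1+d/2})\to\infty$. In that range these conditions are sufficient, in every dimension, for categories that narrow gradually toward the ends of each scale. They are also sufficient for categories of equal width if $d\le4$. For $d>2s$, the number of tabulated observations required can exceed $N$ by a power of $N$, even when the table has many more than $N$ cells. The construction uses the additional observations to carry out a higher order bias correction through nonnegative probabilities alone.

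*Key words and phrases.* Boundary effects, contingency table, deficiency, grouped data, large sparse tables, nonnegative kernel.

## 1. Introduction

The theory of smoothing ordinal tables treats the cell probabilities as integrals of a smooth density $f$. Hall and Titterington (1987) found optimal rates of estimation under this model in one dimension, and Burman (1987) studied nonnegative kernel estimators in several. A nonnegative kernel can use only two derivatives of $f$. Dong and Simonoff (1995) (hereafter DS) used four, while keeping nonnegativity, by adapting the geometric combination of Terrell and Scott (1980).

DS observed that their asymptotic results mirror those for continuous data, although their simulations suggested a difference between the two settings. Simonoff (1998) developed the connection further. This raises a question that does not depend on any particular estimator or loss. When can a table do everything that the continuous data could have done, and how many more observations does it need?

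Deficiency [Le Cam (1964)] makes the question precise. We ask for a randomized rule that turns a table of $N+m$ observations into $N$ points that are almost indistinguishable from a sample from $f$. Nonnegativity is essential here. An estimator can use negative weights and be truncated afterward, but a randomization cannot use negative probabilities.

Multinomial approximations to nonparametric experiments were studied by Müller (1979) and Luckhaus and Sauermann (1989). Carter (2002) reconstructed a sample by perturbing each grouped observation with a triangular kernel. For $d=1$, $m=0$ and $1<s\le2$, this gives deficiency $O(N^{1/2}(K^{-3/2}+K^{-s}))$; see Mariucci (2016). The bound does not improve with further smoothness. Ray and Schmidt-Hieber (2018) obtained sharp rates for the related comparison of a sample with white noise, for $1/2<s\le1$. Measuring a loss of information by a number of observations goes back at least to Hodges and Lehmann (1970). Le Cam (1974), Mammen (1986) and Low and Zhou (2007) studied the information in additional observations from the same experiment. We know of no earlier result giving the number of additional observations that compensates for grouping in a nonparametric model.

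In this paper we find that number, for every $d\ge1$ and $s>2$, when $f$ is bounded away from zero and the categories are suitably chosen. It is a sum of two terms. The first replaces lost Fisher information. The second is the cost of nonnegativity, and it can dominate only when $d>2s$.

Section 2 states the results and describes the reconstruction. Section 3 treats boundary effects for categories of equal width. Section 4 specializes to the four derivatives assumed by DS. Proofs are in the Appendix.

## 2. The number of additional observations

### 2.1. *Comparing a table with a sample*

Fix $d\ge1$, $s>2$ and $L>1$, and let $r=\lceil s\rceil-1$. For a function on $\Omega=[0,1]^d$, let $\|f\|_s$ be the largest of the supremum norms of its derivatives of orders $0,\dots,r$ and the $(s-r)$-Hölder constants of those of order $r$. Let $\mathcal F$ be the set of densities with $f\ge1/L$ and $\|f\|_s\le L$. No boundary conditions are imposed.

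Each axis is divided into $k$ categories by cut points $0=t_0<\dots<t_k=1$, which may differ between axes. Write $K=k^d$ and $h=1/k$. Define

$$\delta(N,m)=\inf\ \sup_{f\in\mathcal F}\ \big\|\mathcal L_f(X_1',\dots,X_N')-f^{\otimes N}\big\|_{TV}.$$

The infimum is over all randomized rules that produce $X_1',\dots,X_N'$ from the table of $N+m$ independent observations from $f$. For any loss with values in $[0,1]$, every procedure based on $N$ ungrouped observations is matched by one based on the table, with risk larger by at most $\delta(N,m)$.

Throughout, $N\to\infty$, while $k$, $m$ and the cut points may depend on $N$. We write $x\ll y$ for $x/y\to0$.

Let $\Delta_j=t_j-t_{j-1}$, with $\Delta_0=\Delta_{k+1}=0$. Call the categories *tapered* if, on every axis and for a fixed $C_0$,

$$|\Delta_{j+1}-\Delta_j|\le C_0h^2,\qquad 0\le j\le k.$$

The cut points $t_j=\{1-\cos(\pi j/k)\}/2$ are an example.

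### 2.2. *Main results*

Define

$$\rho=(NK^{-2s/d})^{1/(s-2)},\qquad m_*=N\rho+K\rho^{1+d/2},\qquad K_1=N^{d(d+4)/(8s+4d)}.$$

The criterion is

$$\rho\to0\qquad\text{and}\qquad\max\{m/m_*,\ K/K_1\}\to\infty. \tag{1}$$

**THEOREM 1.** *For any cut points, $\delta(N,m)\to0$ implies* (1).

**THEOREM 2.** *For tapered categories,* (1) *implies $\delta(N,m)\to0$.*

Thus a tapered table falls into one of three cases.

- If $K=O(N^{d/(2s)})$, no number of observations is enough.
- If $N^{d/(2s)}\ll K=O(K_1)$, then $m\gg m_*$ is necessary and sufficient.
- If $K\gg K_1$, no additional observations are needed.

The middle case is the substance of the theorems. Solving $m_*\ll N$ for $K$ gives the following.

**COROLLARY 3.** *For tapered categories, $\delta(N,m)\to0$ for some $m=o(N)$ if and only if*

$$K\gg\begin{cases}N^{d/(2s)},&d\le2s,\\ N^{d(d+6-2s)/(4d+4s)},&d>2s.\end{cases}$$

*If this fails, no $m=O(N)$ suffices, whatever the cut points.*

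### 2.3. *The reconstruction*

We start from a nonnegative kernel similar to Carter's. In one dimension, let $H_j$ be the piecewise linear function equal to 1 at $t_j$ and 0 at the other cut points. For each observation, choose one of the two endpoints $t_j$ of its category at random, and draw a point from the density proportional to $H_j$. The result has density

$$Af=\sum_{j=0}^kH_j\times\{\text{average of }f\text{ over the categories adjoining }t_j\}.$$

In $d$ dimensions, do this in each coordinate, and again call the operator $A$. It is nonnegative and preserves constants and integrals. In one dimension,

$$Ax-x=\sum_jH_j(\Delta_{j+1}-\Delta_j)/2.$$

For tapered categories, $Av(x)$ depends only on $v$ within distance $Ch$ of $x$, and Taylor's theorem gives

$$|Av(x)-v(x)|\le Ch^2\sup_{|y-x|\le Ch}\{|Dv(y)|+|D^2v(y)|\}. \tag{2}$$

The table therefore supplies a sample from $g=Af$, with bias of order $h^2$. A higher order correction with bandwidth $w$ would reduce the bias to $h^2w^{s-2}$. This is undetectable from $N$ observations if $w\ll w_*$, where $w_*=h\rho^{-1/2}$. With $b=N^{-1/(2s+d)}$, we have

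$$\begin{gathered}Nh^4w_*^{2s-4}=1,\qquad Nw_*^{2s}=\rho^{-2},\\ m_*=(h/w_*)^2(N+w_*^{-d}),\qquad(w_*/b)^{2s-4}=(K/K_1)^{4/d}.\end{gathered} \tag{3}$$

When $w\ll b$, an estimate of the correction is too noisy to be shared by all $N$ points. We instead alter a fraction of order $(h/w)^2$ of the points. Each is steered by one nearby additional observation, which is then discarded. The noise averages out within the distribution of that point, and only the bias remains.

Steering leaves a nonlinear error. As in the geometric combination estimator, it is removed by multiplying a nonnegative density by a nonnegative factor. Here the factor is the probability of retaining the point.

## 3. Boundary effects for categories of equal width

Categories of equal width are not tapered, because $\Delta_1-\Delta_0=h$. Let $\Gamma$ be the set of points within $h$ of the boundary of $\Omega$. On $\Gamma$, the term $Ch|Dv(x)|$ must be added to (2). Whether this matters depends on the dimension.

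**THEOREM 4.** *Let $t_j=j/k$.*

(a) *If $d\le4$, then $\delta(N,m)\to0$ if and only if* (1) *holds.*

(b) *If $d>4s$, the range $K_1\ll K\ll N^{(d-2s+2)/3}$ is nonempty. In that range* (1) *holds with $m=0$, but $\delta(N,0)\ge1/2$ for large $N$.*

In part (b), no boundary correction applied to the table can restore the lost information, whereas tapering the categories avoids the loss. We have not determined the full criterion for equal widths when $d>4$.

## 4. Tables with four derivatives

For $s=4$, the first condition in (1) is $K\gg N^{d/8}$, and

$$m_*=N^{3/2}K^{-4/d}+N^{(d+2)/4}K^{-1-4/d}.$$

For $d\le4$, with either equal or tapered categories, the results are as follows.

| $d$ | No $m$ suffices | Required in between | $m=0$ suffices |
|---|---|---|---|
| 1 | $K=O(N^{1/8})$ | $m\gg N^{3/2}K^{-4}$ | $K\gg N^{5/36}$ |
| 2 | $K=O(N^{1/4})$ | $m\gg N^{3/2}K^{-2}$ | $K\gg N^{3/10}$ |
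| 3 | $K=O(N^{3/8})$ | $m\gg N^{3/2}K^{-4/3}$ | $K\gg N^{21/44}$ |
| 4 | $K=O(N^{1/2})$ | $m\gg N^{3/2}K^{-1}$ | $K\gg N^{2/3}$ |

The second term of $m_*$ can dominate when $d>8$. For example, take $d=12$ and $K\asymp N^{8/5}$, with tapered categories. Almost all of $N$ observations would be alone in their cells, so the grouping appears harmless. Nevertheless, matching them requires $m\gg N^{41/30}$.

These statements are asymptotic, and the reconstruction uses knowledge of $s$ and $L$. We make no claim about its performance for small tables.

## APPENDIX

The notation $\lesssim$ hides constants that do not depend on $N$, $k$, $m$ or $f$. A dyadic number is a power of $1/2$. A table is equivalent to the list of its observations' cells in random order.

### A.1. *Necessity*

**LEMMA 1.** *There are $c,C>0$ such that, for any cut points, $\delta(N,m)\ge1/2$ whenever some dyadic $w$ satisfies*

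$$Ch\le w\le N^{-1/(2s+d)},\qquad Nh^4w^{2s-4}\ge C,\qquad m\le c(h/w)^2(N+w^{-d}).$$

PROOF. Add cut points at all multiples of $h$ and of $w$. This can only reduce $\delta$, and it leaves at most $3k$ intervals on each axis. The dyadic cubes of side $w$, called blocks, are now unions of cells. For a function $\varphi$ on the unit cube, let $\varphi_j$ be its copy on block $j$.

Put $\varepsilon=(h/w)^2$ and $a=c_0w^s$, with $c_0$ small enough that the densities below belong to $\mathcal F$. By increasing $C$ we can make $Na^2\varepsilon^2$ as large as required. The small constant $c_1$ is fixed in Case 2, before $c$ and $C$ are chosen.

*Case 1: $Nw^d\ge c_1$.* Here $m$ is at most a small multiple of $N\varepsilon$. Choose a smooth $\varphi$, supported in the open unit cube, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi(y)=y_1-1/2$ on $[1/4,3/4]^d$. Use only those blocks whose first side is cut into at most $6kw$ intervals. At least half of the blocks qualify. Let

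$$f_\theta=1+a\sum_j\theta_j\varphi_j,$$

with independent uniform signs $\theta_j$. The block counts have a distribution free of $\theta$, and the posterior is a product in both experiments.

Let $I_j(n)$ be the mutual information between $\theta_j$ and $n$ exact observations in block $j$. Define $\bar I_j(n)$ likewise for grouped observations. The observations are independent given $\theta_j$, so both functions have increments between $0$ and $O(a^2)$. We claim that, for any fixed $C'$,

$$I_j(n)-\bar I_j(n)\gtrsim na^2\varepsilon\qquad\text{if }na^2\le C'. \tag{4}$$

Let $U$ be the log likelihood ratio for $\theta_j$, and let $\eta=e^U/(1+e^U)$. Redraw the observations given their cells and $\theta_j$, obtaining $U'$ and $\eta'$. By Pinsker's inequality, the left side of (4) is at least

$$2E\operatorname{Var}(\eta\mid\text{cells})\ge E(\eta-\eta')^2.$$

Given $\theta_j$, the difference $U-U'$ is a sum of $n$ independent symmetric terms, each $O(a\varepsilon^{1/2})$. The cells inside the central part of the block cover a box with sides at least $w/4$. By Jensen's inequality, the cubes of their widths along the first axis sum to at least $(w/4)^3/(6kw)^2\gtrsim wh^2$. Hence each term has variance $\gtrsim a^2\varepsilon$, and

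$$E(U-U')^2\asymp na^2\varepsilon,\qquad E(U-U')^4\lesssim(na^2\varepsilon)^2.$$

Also $EU^2\lesssim na^2+n^2a^4\lesssim1$. By the Cauchy–Schwarz inequality, at least half of $E(U-U')^2$ comes from an event on which $|U|$ and $|U'|$ are bounded by a fixed constant. On that event $|\eta-\eta'|\gtrsim|U-U'|$, which proves (4).

We now use the information spectrum argument of Verdú and Han (1994). Let $\iota=\sum_j\log\{2\Pr(\theta_j\mid\text{sample})\}$, evaluated at the true $\theta$. Define $\bar\iota$ likewise for the table of $N+m$ observations.

Since $a^2(Nw^d+1)\lesssim1$, counts with $n_ja^2\le C'$ contribute at least half of $En_j$ when $C'$ is large. Thus

$$E\iota-E\bar\iota\ge c'Na^2\varepsilon-O(ma^2)\gtrsim Na^2\varepsilon.$$

Given the block counts, the summands of $\iota$ are independent, and each is bounded in absolute value by the corresponding $|U|$. Moving one observation changes their conditional mean by $O(a^2)$. The Efron–Stein inequality and the bound on $EU^2$ give $\operatorname{Var}\iota\lesssim Na^2$. The same holds for $\bar\iota$.

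Let $t$ be the midpoint of the two means. For large $Na^2\varepsilon^2$, Chebyshev's inequality gives $\Pr(\iota>t+2)\ge0.9$ and $\Pr(\bar\iota>t)\le0.1$. Let $\iota'$ be $\iota$ computed from any reconstruction. The reconstruction is independent of $\theta$ given the table, so $Ee^{\iota'-\bar\iota}=1$. Hence $\Pr(\iota'>t+2)\le0.1+e^{-2}$, and $\delta\ge1/2$.

*Case 2: $Nw^d<c_1$.* Here $mw^d\le2c\varepsilon$. We use the quadratic test functions of Korovkin (1960). Let $0\le\chi\le1$ be a smooth product function, supported in the open unit cube and equal to 1 on $[1/8,7/8]^d$. Put $\varphi(y)=\chi(y)(1,y_1,y_1^2)$ and

$$f_\theta=Z_\theta^{-1}\Big(1+a\sum_j\theta_j\cdot\varphi_j\Big).$$

Each $\theta_j$ lies in the unit ball of $\mathbb R^3$, and $Z_\theta$ is the normalizing constant. Take the prior density proportional to $Z_\theta^N$.

Call a point $x$ *clear* if it lies in the central cube of side $w/2$ of its block, and $x_1$ is at least $h/24$ from every cut point. The clear points have volume at least $2^{-d-1}$. For a clear $x$ in block $j$, let $e(x)$ be the unit vector for which $e(x)\cdot\varphi_j(y)$ is a positive multiple of

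$$\chi_j(y)\{(h/48)^2-(y_1-x_1)^2\}/w^2.$$

Then

$$e(x)\cdot\varphi_j(x)\gtrsim\varepsilon,\qquad\int_Ie(x)\cdot\varphi_j\le0\quad\text{for every cell }I. \tag{5}$$

Indeed, the expression in braces is negative outside the interval containing $x_1$. On that interval the first factor of $\chi_j$ is 1, and $(y_1-x_1)^2$ has average at least $(h/12)^2/12>(h/48)^2$.

Consider the task of naming $n_0$ clear points in distinct blocks. A named point $x$ in block $j$ is a success if $e(x)\cdot\theta_j>0$.

For the exact sample, the posterior is a product. If block $j$ contains only one observation $x$, the posterior density of $\theta_j$ is proportional to $1+a\theta_j\cdot\varphi_j(x)$. If $x$ is clear, naming it succeeds with probability at least $1/2+c_2a\varepsilon$, by (5).

For every $\theta$, the number of clear observations is binomial with mean $\asymp N$. The expected number of these that share a block is at most $O(c_1)$ times that mean. Choose $c_1$ small. Then, for some $n_0\asymp N$, at least $n_0$ clear observations are alone in their blocks with probability at least $0.9$.

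For the table, the posterior density is proportional to $Z_\theta^{-m}$ times a product of cell integrals of $1+a\sum_j\theta_j\cdot\varphi_j$. Reflect $\theta_j$ from the half ball $e(x)\cdot\theta_j<0$ to the other half. By (5), no cell integral increases. The factor $Z_\theta^{-m}$ is multiplied by at most $\exp\{O(maw^d)\}$.

Given the table and all other coordinates of $\theta$, the success probability is therefore at most $1/2+c_2a\varepsilon/4$ when $c$ is small. The number of successes is stochastically bounded by the corresponding binomial variable.

Consider the event of more than $n_0(1/2+c_2a\varepsilon/2)$ successes. When $n_0a^2\varepsilon^2$ is large, it has probability at least $0.8$ for the sample rule and at most $0.1$ for any rule based on the table. Hence $\delta\ge1/2$. □

PROOF OF THEOREM 1. Suppose $\delta(N,m)\to0$. Let $\psi\ne0$ be smooth, supported in $(0,1)$, with integral zero. Put

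$$u(x)=c_0\sum_j\Delta_j^s\,\psi\{(x_1-t_{j-1})/\Delta_j\}.$$

For small $c_0$, the densities $1$ and $1+u$ lie in $\mathcal F$ and have identical cell probabilities. Their $N$-fold products are therefore within $2\delta$ in total variation. Their squared Hellinger distance is of order $\sum_j\Delta_j^{2s+1}\ge h^{2s}$. It follows that $Nh^{2s}\to0$, that is, $\rho\to0$.

If the second part of (1) fails, pass to a subsequence on which $K=O(K_1)$ and $m=O(m_*)$. Splitting a table into $J$ parts shows that $\delta(JN,Jm)\le J\delta(N,m)\to0$ for each fixed $J$.

Take a dyadic $w\asymp J^{-1/(2s)}w_*$. By (3), $h/w\to0$ and $w\lesssim J^{-1/(2s)}b$. Moreover,

$$JNh^4w^{2s-4}\asymp J^{2/s},\qquad(h/w)^2(JN+w^{-d})\gtrsim J^{1+1/s}m_*.$$

The last inequality is immediate if $d\ge2s$. If $d<2s$, it follows from $w_*^{-d}\le N^{d/(2s)}\le N$. For a large fixed $J$, Lemma 1 now gives $\delta(JN,Jm)\ge1/2$ for all large $N$, a contradiction. □

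### A.2. *Three tools*

In this subsection the categories are tapered or of equal width. All observations have been perturbed as in Section 2.3, so they have density $g=Af$. Polynomials have degree at most $r$.

Let $Q\subset\Omega$ be a cube of side $w\gg h$. Let $Q^+$ be its concentric triple, intersected with $\Omega$, and put

$$|v|_Q=\max_{|\alpha|\le2}w^{|\alpha|}\sup_{Q^+}|\partial^\alpha v|.$$

The *moments* of a function on $Q$ are its integrals against the monomials, after rescaling $Q$ to the unit cube.

For polynomials, $|P|_Q\asymp\sup_Q|P|$ and $\sup_Q|AP-P|\lesssim(h/w)|P|_Q$. Hence $P$ is a uniformly bounded linear function of the moments of $AP$. Let $T_Qv$ be the polynomial $P$ for which $AP$ and $Av$ have the same moments. The operator $T_Q$ reproduces polynomials, so

$$|T_Qv|_Q\lesssim\|v\|_\infty,\qquad|v-T_Qv|_Q\lesssim w^s\|v\|_s. \tag{6}$$

For small dyadic $w$, a *patch of scale $w$* is a cube in $\Omega$ of side $4w$ with corners in $w\mathbb Z^d$. These patches have bounded overlap. Fix a smooth nonnegative partition of unity $\{\chi_Q\}$ on $\Omega$ such that $|\partial^\alpha\chi_Q|\lesssim w^{-|\alpha|}$ and $\chi_Q$ vanishes within distance $w$ of $\Omega\setminus Q$.

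**LEMMA 2 (pilot estimate).** *Let $\beta\gg h$ be dyadic, with $1/N\le\beta\to0$ and $n\beta^d\ge\log N$. From $n$ observations one can form $f_0$ such that $z=f-f_0$ satisfies*

$$E|z|_Q^2\lesssim\beta^{2s}+(n\beta^d)^{-1}$$

*for every patch $Q$ of scale $\beta$. With probability $1-o(1)$,*

$$\max_Q|z|_Q\lesssim\zeta,\qquad\|f_0\|_s\lesssim\beta^{-s}\zeta,\qquad\text{where }\zeta=\beta^s+\{\log N/(n\beta^d)\}^{1/2}.$$

PROOF. Estimate $T_Qf$ by $\hat P_Q$, using empirical moments, and set $f_0=\sum_Q\chi_Q\hat P_Q$. Each empirical moment has variance $O((n\beta^d)^{-1})$. By Bernstein's inequality, all their errors are $O(\zeta)$ with probability $1-o(1)$. The conclusions follow from (6), bounded overlap and Leibniz's rule. For the last one, note that $T_Qf$ differs from a Taylor polynomial of $f$ by $O(\beta^s)$ on $Q$, so $\|\chi_Q(f-T_Qf)\|_s\lesssim1$. □

The next lemma shows that two observations can be converted into one so as to realize, to first order, a small linear correction of arbitrary sign. The displacement in its proof is related to data sharpening [Choi and Hall (1999)].

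A randomized map from two points to one acts on their densities through a bilinear map $M(q,q')$. Let $\Pi$ be the orthogonal projection onto the polynomials with integral zero on the unit cube, and write $\Pi(x,v)$ for its kernel. In the lemma and its proof, $\|\cdot\|$ is the supremum norm.

**LEMMA 3 (two observations into one).** *There is $\eta_0>0$, depending only on $d$ and $r$, with the following property. Let $q_0$ be a density on the unit cube with $\|q_0-1\|\le\eta_0$. Let $\mathcal U$ be a linear space of bounded functions with integral zero, such that $\|u-\Pi u\|\le\eta_0\|u\|$ for $u\in\mathcal U$. Let $\Lambda$ map $\mathcal U$ linearly into bounded functions with integral zero, with norm at most $\eta_0$. Then there is a randomized map with $\|M(q,q')\|\lesssim\|q\|\|q'\|$ and*

$$M(q_0,q_0)=q_0,\qquad M(u,q_0)+M(q_0,u)=u+\Lambda u\quad(u\in\mathcal U).$$

PROOF. By averaging out coordinates successively, write a polynomial $P$ with integral zero as $\sum_iP_i$, where $P_i$ integrates to zero in $x_i$. Let $F_P$ be the vector field with components $-\int_0^{x_i}P_i$. It is linear in $P$, is tangent to every face, and satisfies $-\operatorname{div}F_P=P$.

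For small $a>0$ and each $v$, the map $x\mapsto x+aF_{\Pi(\cdot,v)}(x)$ is a diffeomorphism of the cube. Let $M_0$ be the bilinear map obtained by applying it to the first point, with $v$ equal to the second. A change of variables gives $\|M_0(q,q')\|\le2\|q\|\|q'\|$ and

$$M_0(1,1)=1+O(a^2),\qquad M_0(P,1)=P+O(a^2\|P\|),\qquad M_0(1,P)=aP+O(a^2\|P\|).$$

Take $\eta_0=a^2$. Define a linear map $D$ on the span of $q_0$ and $\mathcal U$ by

$$\begin{aligned}aDq_0&=q_0-a-(1-a)M_0(q_0,q_0),\\ aDu&=u+\Lambda u-(1-a)\{M_0(u,q_0)+M_0(q_0,u)\}.\end{aligned}$$

Its values have integral zero. Since $(1-a)(1+a)=1-a^2$, its norm is $O(a)$.

On this span, projection onto the polynomials is one-to-one with bounded inverse. Hence $D$ is the restriction of an integral operator whose kernel satisfies $|D(y,v)|\lesssim a$ and $\int D(y,v)\,dy=0$. Fix $a$ small enough that $1+D(\cdot,v)$ is a density.

With probability $1-a$, apply the displacement. Otherwise draw from $1+D(\cdot,v)$, where $v$ is the second point. Then

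$$M(q,q')=(1-a)M_0(q,q')+a\Big(\int q\Big)\Big(\int q'+Dq'\Big),$$

which has the stated properties. □

A *batch* on a cube is a Poisson process on that cube with intensity a known multiple of $g$. The last tool is an approximate form of a Bernoulli factory [Keane and O'Brien (1994)].

**LEMMA 4 (bounded, nearly unbiased estimates).** *Let $f_0$ be known, with $z=f-f_0$ uniformly $o(1)$. Let $R$ be a cube of side $\gg h$, and fix $J$. Let $\Psi$ be a known real function on the polynomials with $|P|_R\le c$, whose derivatives of orders $0,\dots,J+1$ are bounded by $B$. From $J$ independent batches on $R$ with intensity $g/|R|$, one can form $W$ with*

$$|W|\lesssim B,\qquad EW=\Psi(T_Rz)+O(B\|z\|_\infty^{J+1}).$$

PROOF. Let $S_i$ be the vector of rescaled monomials at a randomly chosen point of batch $i$, with $S_i=0$ if the batch is empty. Put $\mu=ES_i$. Its constant-monomial coordinate is $\mu_0=1-e^{-\bar g}$, where $\bar g$ is the average of $g$ on $R$. The moments of $g$ are $-\mu\log(1-\mu_0)/\mu_0$.

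Let $\mu^\circ$ be the value of $\mu$ computed from $Af_0$. Then $|\mu-\mu^\circ|\lesssim\|z\|_\infty$. Also $T_Rz=\Theta(\mu)$ for a known map $\Theta$, with $\Theta(\mu^\circ)=0$ and uniformly bounded derivatives near $\mu^\circ$. Set

$$W=\sum_{j=0}^J\frac1{j!}D^j(\Psi\circ\Theta)(\mu^\circ)[S_1-\mu^\circ,\dots,S_j-\mu^\circ].$$

Independence and Taylor's theorem give the result. □

### A.3. *Sufficiency*

PROOF OF THEOREM 2. By passing to subsequences, it is enough to treat two cases.

**Case 1: $K/K_1\to\infty$.** We use the sample splitting device of Nussbaum (1996). Here $h\ll b$. Form a pilot $f_0$ from half of the $N$ observations, with $\beta\asymp b$, and put $g_0=Af_0$. With probability $1-o(1)$, the pilot is bounded away from zero, has bounded first and second derivatives, and satisfies $\|z\|_\infty\lesssim b^s(\log N)^{1/2}$.

Keep each point $Y$ of the other half with probability $\min\{1,f_0(Y)/g_0(Y)\}$. Otherwise redraw it from the density proportional to $(f_0-g_0)_+$. Since $\int f_0=\int g_0$, this operation carries $g_0$ to $f_0$. It carries $g=g_0+Az$ to

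$$f+(Az-z)+O(|f_0-g_0|\,\|z\|_\infty). \tag{7}$$

By (2) and Lemma 2, the expected chi-squared divergence from $f$, on the event above, is $O(h^4b^{2s-4})$. Now $Nh^4b^{2s-4}=(K_1/K)^{4/d}\to0$. The transformed half is therefore within $o(1)$ in total variation of an exact sample independent of the first half.

Tabulate the transformed half, form a new pilot from it, and transform the first half in the same way. This gives $\delta(N,0)\to0$.

**Case 2: $K=O(K_1)$, $\rho\to0$ and $m/m_*\to\infty$.**

*Step 1: scales and pilot.* Choose a dyadic $w$ with $w/w_*\to0$ so slowly that $w\ge w_*/\log N$ and

$$\varepsilon:=(h/w)^2\to0,\qquad m_0:=\varepsilon(N+w^{-d})=o(m).$$

Then $Nh^4w^{2s-4}\to0$ and $N^{-1/(2s)}/\log N\le w\lesssim b$. Take dyadic numbers $\beta\asymp b^{1/2}$ and $\ell\asymp w/\beta$, so that $\ell\lesssim\beta$.

By (3), $\varepsilon\ge b^{s+d/2}w^{-s}(\log N)^{-s}$. Hence, for some $c>0$,

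$$m_0\beta^{2s+d}\gtrsim\frac{w^{-s}}{(\log N)^s}\ge N^c,\qquad m_0\ell^d\gtrsim\frac{(b/w)^s(Nw^d+1)}{(\log N)^s}\ge N^c. \tag{8}$$

For the last inequality, consider separately $w\ge b^{1+s/d}$ and $w<b^{1+s/d}$.

Use $\lceil m_0\rceil$ observations to form a pilot at scale $\beta$. By Lemma 2 and (8), with probability $1-o(1)$ we have $\|z\|_\infty\lesssim\beta^s$ and $\|f_0\|_s\lesssim1$. Condition on such a pilot, and write $g_0=Af_0$.

Reserve $N+\lfloor\min(N,m/2)\rfloor$ observations as *candidates*, to be processed one at a time. For any fixed $C$, the remaining observations supply a Poisson process with intensity $Cm_0g$, except with probability $o(1)$. Independent marking divides this process into any prescribed family of independent batches whose total intensity is at most $Cm_0g$ at every point. Each batch will be examined at most once.

*Step 2: allocation of batches.* Use patches of scales $w_i=2^iw$, for levels $0\le i\le i_*$, where $2^{i_*}\asymp(\log N)^2$. Note that $w_{i_*}\ll\ell$.

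Put $p_i=c_12^{-i/2}$, with $c_1$ small enough that the $p_i$ of all patches containing any one point sum to at most 1. Put $\gamma_i=(h/w_i)^2/p_i$. Give each patch $Q$ of level $i$

$$\sigma_i=\lceil C_12^i(Nw_i^d+1)\rceil$$

batches, each with intensity $C_2\gamma_ig/|Q|$. Their total intensity is

$$\lesssim\sum_i2^{-i/2}\varepsilon(N+w_i^{-d})g\lesssim m_0g.$$

A patch is *full* once $\sigma_i$ earlier candidates have initially fallen in it. For large $C_1$, a binomial tail bound shows that this ever happens with probability at most $\exp(-2^i)$. Stop if a patch of level $i_*$ becomes full. This has probability $o(1)$.

Before each candidate is examined, flag every patch of level 0. For $i\ge1$, flag a patch of level $i$ if it meets a full patch of level $i-1$. Let $B_i$ be the sum of $\chi_Q$ over the flagged patches of level $i$. For such a patch, put

$$\omega_Q=\chi_Q\prod_{j>i}(1-B_j).$$

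Since $B_0=1$, these weights sum to 1. If $Q$ is full, then $B_{i+1}=1$ on $Q$, so $\omega_Q=0$. Summing geometric series gives $|\omega_Q|_Q\lesssim1$.

Call a patch *active* if it is flagged and not full. The active patches and their weights are determined by the past, and every active patch has an unused batch.

*Step 3: steering a candidate.* Given a candidate $Y$, select at most one active patch containing it, choosing each patch of level $i$ with probability $p_i$. If none is selected, $Y$ is not moved.

Suppose $Q$ is selected. Write $\gamma=\gamma_i$ and

$$\kappa v=p_i^{-1}\{\omega_Qv-A(\omega_Qv)\}.$$

This function is supported in $Q$ and has integral zero. By (2), $\|\kappa v\|_\infty\lesssim\gamma|v|_Q$.

Let bars denote averages over $Q$, and take densities on $Q$ relative to its uniform distribution. Put

$$q=g/\bar g,\qquad q_0=g_0/\bar g_0,\qquad v=f/\bar g-f_0/\bar g_0,$$

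so that $q-q_0=Av$ on $Q$. Let $\gamma'=C_3\gamma$, with $C_3$ large enough that $q_0+\kappa f_0/(\gamma'\bar g_0)$ is a density. Let $\pi(t)=(1-e^{-C_2\gamma t})/2$.

Apply Lemma 3 on $Q$. Take $\mathcal U$ to consist of the functions $AP$ with average zero, and set

$$\Lambda(AP)=(\kappa P+\gamma'AP)/\pi(\bar g_0).$$

The norm of $\Lambda$ is $\lesssim(1+C_3)/C_2$, which is at most $\eta_0$ for large $C_2$. The other hypotheses hold for large $N$, because $w_i\to0$ and $h/w_i\to0$ uniformly in $i$. Let $M$ be the resulting map.

Now toss a fair coin.

- On heads, with probability $2\gamma'$, redraw $Y$ from $q_0+\kappa f_0/(\gamma'\bar g_0)$.
- On tails, examine an unused batch of $Q$. If it is nonempty, choose one of its points at random, and apply $M$ to $Y$ and that point.

The map $M$ is applied with probability $\pi(\bar g)$, and its two inputs are then independent with density $q$. Patch $Q$ therefore changes the density of the candidate by $p_i$ times

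$$\bar g\,\big[-\gamma'Av+\kappa f_0/\bar g_0+\pi(\bar g)\{M(q,q)-q\}\big]. \tag{9}$$

Since $Av$ has average zero, $AT_Qv\in\mathcal U$. Bilinearity, Lemma 3 and (6) give

$$M(q,q)-q=(\kappa v+\gamma'Av)/\pi(\bar g_0)+M(Av,Av)+O(w_i^s).$$

Thus (9) equals $\kappa f+G_Q(z)+O(\gamma w_i^s)$ on $Q$, where

$$G_Q(z)=\bar g\left[\left\{\frac{\pi(\bar g)}{\pi(\bar g_0)}-1\right\}(\kappa v+\gamma'Av)+\pi(\bar g)M(Av,Av)\right].$$

Substituting $f=f_0+z$ makes $G_Q$ a known smooth function of $z$ on a fixed ball in the norm $|\cdot|_Q$. Its derivatives of each fixed order are $O(\gamma)$. Both $G_Q$ and its first derivative vanish at $z=0$.

Sum over the active patches. The terms $p_i\kappa f$ add up to $f-g$. Given the past, the steered candidate therefore has density

$$f+G(z)+e,\qquad G=\sum_Qp_iG_Q1_Q,\qquad|e(y)|\lesssim\sum_{\text{active }Q\ni y}h^2w_i^{s-2}. \tag{10}$$

A patch of level $i\ge1$ is flagged with probability $O(\exp(-2^{i-1}))$. Minkowski's inequality gives

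$$E\,e(y)^2\lesssim h^4w^{2s-4}. \tag{11}$$

*Step 4: removing the nonlinear term.* Let $y$ be the steered point, and let $R$ be the dyadic cube of side $\ell$ containing it. Put $\tau=C_4\varepsilon$ and

$$\Psi_y(z)=(1-\tau)\frac{G(z)(y)}{f_0(y)+z(y)+G(z)(y)}.$$

Every patch containing $y$ has $Q^+\subset R^+$. The derivatives of $\Psi_y$ in the norm $|\cdot|_R$ are therefore $O(\varepsilon)$, with constants independent of $C_4$. Since $\Psi_y$ vanishes to second order at zero, (6) gives

$$|\Psi_y(z)-\Psi_y(T_Rz)|\lesssim\varepsilon(\beta^s+\ell^s)\ell^s\lesssim\varepsilon w^s.$$

Fix $J$ with $\beta^{J+1}\le w$. Lemma 4 supplies $W$ with $EW=\Psi_y(z)+O(\varepsilon w^s)$. For large $C_4$, it also satisfies $|W|\le\tau$.

With probability $2\tau$, *review* the point: form $W$ from $J$ unused batches on $R$, and reject the point with probability $1/2+W/(2\tau)$. All other points are accepted. The acceptance probability at $y$ is

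$$(1-\tau)\frac{f(y)}{f(y)+G(z)(y)}+O(\varepsilon w^s). \tag{12}$$

The density in (10) is bounded. It therefore suffices to allocate $J\lceil C(\varepsilon N\ell^d+(\log N)^2)\rceil$ batches to each $R$. The probability that any $R$ runs out is $o(1)$, and we stop if this happens. By (8), the total intensity of these batches is $O(m_0g)$.

The expected number of rejections is $O(\varepsilon N)=o(\min(N,m))$. Hence at least $N$ points are accepted with probability $1-o(1)$. Output the first $N$.

*Step 5: the joint distribution.* For the analysis, replace all trials after a stop by exact draws from $f$. Let $f_t$ be the density of the point produced by trial $t$, given the past and its acceptance. By (10) and (12), $f_t$ is proportional to $f+O(|e|+\varepsilon w^s)$, and the error is uniformly $o(1)$. By (11),

$$E\int(f_t-f)^2/f\lesssim h^4w^{2s-4}.$$

Change the probability measure by the product of the ratios $f/f_t$, evaluated at the accepted points. Under the new measure, each accepted point has conditional density $f$. The accepted sequence, continued if necessary by independent draws from $f$, is then an exact sample.

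The Kullback–Leibler divergence of the original measure from the new one is at most

$$\sum_tE\int(f_t-f)^2/f\lesssim Nh^4w^{2s-4}\to0.$$

All bounds are uniform over $\mathcal F$. Pinsker's inequality completes the proof. □

### A.4. *Equal widths*

PROOF OF THEOREM 4. (a) Necessity is Theorem 1.

Suppose first that $K/K_1\to\infty$. Case 1 of the preceding proof applies, but (7) now has an additional error on $\Gamma$, a set of volume $O(h)$. Its contribution to the total divergence is $O(Nh^3b^{2s-2})$. Since $h=o(b^{(d+4)/4})$, this is $o(b^{1-d/4})$, which tends to zero for $d\le4$.

In the remaining case, retain Step 1 and replace Steps 2–4 as follows. Put $\lambda=C_5h/w$. Divide $\Omega$ into dyadic cubes $S$ of side $aw$, where $a\le1/C_5$ is a fixed dyadic number. Move a candidate in $S$ to a uniform point of $S\cap\Gamma$ with probability

$$\nu_S=\lambda|S\cap\Gamma|/|S|=O(\varepsilon).$$

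Its density becomes $g_1=(1+\lambda1_\Gamma)f+Vf$, where, for $y\in S$,

$$Vv(y)=Av(y)-v(y)-\nu_SAv(y)+\lambda1_\Gamma(y)\Big\{|S|^{-1}\int_SAv-v(y)\Big\}.$$

Let $R$ be the dyadic cube of side $w$ containing $y$. Off $\Gamma$, $|Vv(y)|\lesssim\varepsilon|v|_R$. On $\Gamma$, the expression in braces is $O(a+h/w)|v|_R$. Thus $|Vv(y)|\lesssim(h/w)|v|_R$ there, with a constant independent of $C_5$ once $N$ is large.

We want to reject with probability $1-(1-\tau)f(y)/g_1(y)$. This equals $\tau(y)+\Psi_y(z)$, where

$$\tau(y)=1-\frac{1-\tau}{1+\lambda1_\Gamma(y)},\qquad\Psi_y(z)=\{1-\tau(y)\}\frac{Vf(y)}{g_1(y)},\qquad f=f_0+z.$$

The function $\Psi_y$ and its derivatives are $O(\varepsilon)$ off $\Gamma$ and $O(h/w)$ on $\Gamma$. Apply Lemma 4 on $R$. Choosing $C_5$, and then $C_4$ in $\tau=C_4\varepsilon$, ensures that $|W|\le\tau(y)$.

Review with probability $2\tau(y)$, and then reject with probability $1/2+W/\{2\tau(y)\}$. By (6), the accepted density is proportional to

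$$f+O(h^2w^{s-2}+hw^{s-1}1_\Gamma).$$

A candidate is reviewed in $R$ with probability $O(\varepsilon|R|)$. The batches required have total intensity $O(\varepsilon N+w^{-d}(\log N)^2)g$. This is $O(m_0g)$, because $d<2s$ and the bounds of Step 1 give

$$\varepsilon Nw^d\ge N^{1/2}w^{d-s}(\log N)^{-s}\ge N^c.$$

Step 5 now gives divergence $O\{Nh^4w^{2s-4}(1+w^2/h)\}$. By (3),

$$w^2/h\le(Nw_*^{2s+4})^{1/4}\lesssim b^{1-d/4}\le1,$$

so the divergence tends to zero.

(b) The difference between the exponents $(d-2s+2)/3$ and $d(d+4)/(8s+4d)$ has the sign of $(d-4s)(d+4s-4)$. The range is therefore nonempty. In that range (1) holds, $h\ll N^{-1/d}$ and $Nh\to\infty$.

Repeat Case 2 of Lemma 1 with $m=0$ and the following choices. Take $w\asymp N^{-1/d}$ to be a multiple of $h$, with $Nw^d$ small. Use $\lfloor1/w\rfloor^{d-1}$ blocks along the face $x_1=0$, and let the first factor of $\chi$ equal 1 on $[0,7/8]$. Call $x$ clear if $x_1\le h/4$ and its other coordinates lie in the central half of its block.

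Choose $e(x)$ so that $e(x)\cdot\varphi_j(y)$ is a positive multiple of $\chi_j(y)(h/2-y_1)/w$. This function integrates to zero over each cell adjoining the face and is nonpositive on all other cells. Thus (5) holds with $h/w$ in place of $\varepsilon$.

The expected number of clear observations is of order $Nh$, so we may take $n_0\asymp Nh$. The argument gives $\delta\ge1/2$ as soon as

$$n_0w^{2s}(h/w)^2\asymp N^{1-2(s-1)/d}K^{-3/d}$$

is large. This quantity tends to infinity in the stated range. □
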